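\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\title{Localized geometry detection by the pigeonhole principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bet, Michielan and Stegehuis showed that a weighted triangle count detects a geometric community of any diverging size in a power-law inhomogeneous random graph. We give a short proof with no variance computation and no integration over vertex positions. Wherever the community vertices are placed, the pigeonhole principle provides linearly many disjoint triples of bounded weight, and these form triangles independently with a fixed probability. The same observation proves their theorem on identifying the high-weight vertices of the community. Both theorems need a mild condition on the largest weights, which the original proofs use implicitly. We make it explicit, and for detection we find the necessary and sufficient condition.
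\end{abstract}

\section{Introduction}

Triangles in a network can have two quite different causes. They arise among hubs, which are adjacent to many vertices, and they arise among vertices that are near each other in a hidden space. The inhomogeneous random graph (IRG)~\cite{CL} models the first effect, and the geometric inhomogeneous random graph (GIRG)~\cite{BKL} models both. To tell the two apart, Michielan, Litvak and Stegehuis~\cite{MLS} introduced \emph{weighted triangles}, a count in which triangles on hubs contribute little.

Bet, Michielan and Stegehuis~\cite{BMS} studied the case where only $k=o(n)$ of the $n$ vertices are geometric. Their main theorem says that weighted triangles detect this community however slowly $k$ grows. They also showed that a local version of the statistic finds its high-weight members. The proofs use the second moment method. The mean is bounded by integrating over three positions. The variance is bounded by classifying pairs of triangles by their overlap and their vertex types, with the help of a factorization lemma for paths.

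The work in that approach comes from the dependence between triangles. We avoid it by fixing the positions and selecting disjoint triples. Let $\tau\in(2,3)$ be the power-law exponent. The number of community vertices with weight between $A$ and $2A$ is of order $kA^{1-\tau}$. The space can be cut into order $kA^{-2}$ cells, each so small that any two such vertices in it connect with a fixed probability. Since $\tau<3$, for a large constant $A$ there are many more vertices than cells. Most of these vertices can therefore be grouped into triples that share a cell, and what remains is to toss independent coins.

This note contains three things.
\begin{itemize}
\item A proof of the detection theorem \cite[Theorem~3.1]{BMS} from Markov's inequality, the pigeonhole principle and a binomial tail bound. It applies to every placement of the community, and the probability of missing the community is exponentially small in $k$.
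\item A proof of the identification theorem \cite[Theorem~3.2]{BMS} from the same pigeonhole lemma, for a wider range of weight cutoffs.
\item A treatment of the few largest weights, which the assumptions printed in~\cite{BMS} leave unrestricted. The appendix shows that a restriction is needed, and extends our proof of the detection theorem to all weight sequences for which that theorem is true.
\end{itemize}

\subsection{Related literature}

Tests for a small dense community were analyzed in~\cite{AV} for Erd\H{o}s--R\'enyi graphs and in~\cite{BCHV} for inhomogeneous graphs. Tests for geometry based on signed triangles go back to~\cite{BDER}, and have recently been applied to a high-dimensional geometric community in an Erd\H{o}s--R\'enyi graph~\cite{BLY,SOH}. For weighted triangles in power-law graphs, the closest works are~\cite{MLS} and~\cite{BMS}. Both use a second moment under the alternative, and we know of no other proof of the theorems considered here. Our numbering of the results of~\cite{BMS}, and our comments on them, refer to the arXiv version.

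Several of our ingredients are borrowed. The first moment bound under the null hypothesis appears in~\cite{MLS,BMS}, and \cite{MLS} already combines it with Markov's inequality. The edge probability estimate~\eqref{eq:marginal} is also in both papers. Matching a layer of weights with a grid of cells is a standard device for GIRGs~\cite{BKL}. That vertices of large constant weight are dense at their own connection scale when $\tau<3$ is familiar from scale-free percolation~\cite{DHH}. Looking for triangles inside grid cells is common in the study of disk graphs, see for example~\cite{KKM}. What we add is that these ideas give a deterministic substitute for the moment computations in the geometric part of the graph.

\subsection{Structure of the paper}

Section~\ref{sec:model} recalls the model, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:discussion} compares the two methods. Detection is proved in Section~\ref{sec:detect} and identification in Section~\ref{sec:identify}. Neither proof uses Appendix~\ref{app}, which concerns the largest weights.

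\paragraph{Notation.}
We write $P_0,E_0$ and $P_1,E_1$ for probability and expectation under the two hypotheses. Limits are taken as $n\to\infty$, and $a_n\ll b_n$ means $a_n=o(b_n)$. Constants never depend on $n$, on $k$, on a vertex or on the positions. The only result we quote is the Chernoff bound \cite[Theorems~2.1 and~2.8]{JLR}: if $X$ is a sum of independent indicators with mean at least $\lambda$, then
\begin{equation}\label{eq:chernoff}
\mathbb P(X\le\lambda/2)\le e^{-\lambda/8}.
\end{equation}

\section{Model}\label{sec:model}

We work in the model of~\cite{BMS}. Fix $\tau\in(2,3)$, $C,w_0>0$, $d\in\mathbb N$ and $\gamma\in(1,\infty]$, and set
\[
\mu=w_0\frac{\tau-1}{\tau-2},\qquad C_1=2^d\Big(1+\frac1{\gamma-1}\Big),\qquad q=\frac1{1+C_1}.
\]
We observe a simple graph $G$ on $V=\{1,\dots,n\}$. Each vertex $i$ has a known deterministic weight $w_i\ge w_0$, which may depend on $n$.

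\begin{assumption}\label{ass:all}
Uniformly for $w_0\le x\le n^{1/(\tau-1)}/\log n$,
\[
|\{i\in V:w_i>x\}|=Cnx^{1-\tau}(1+o(1)).
\]
\end{assumption}

\paragraph{Null model.}
Under $H_0$ the edges are independent, with probabilities $p_{ij}=\min(w_iw_j/(\mu n),1)$.

\paragraph{Alternative model.}
Under $H_1$ there is a community $V_C\subset V$ of size $k$, where $k\to\infty$ and $k=o(n)$. Its weights obey the same power law.

\begin{assumption}\label{ass:comm}
Uniformly for $x\ge w_0$ with $x=O(k^{1/(\tau-1)}/\log k)$,
\[
|\{i\in V_C:w_i>x\}|=Ckx^{1-\tau}(1+o(1)).
\]
\end{assumption}

The vertices $i\in V_C$ have unobserved positions $x_i$, independent and uniform on the torus $\mathbb R^d/\mathbb Z^d$, which carries the maximum distance $\|\cdot\|$. Given the positions, the edges are independent, with probabilities
\begin{equation}\label{eq:alt}
p_{ij}=
\begin{cases}
q\min\Big(\dfrac{w_iw_j}{\mu k\|x_i-x_j\|^d},1\Big)^{\gamma}&\text{if }i,j\in V_C,\\[2ex]
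q\min\Big(\dfrac{w_iw_j}{\mu n},1\Big)&\text{otherwise.}
\end{cases}
\end{equation}
Here $1^\infty=1$, and $s^\infty=0$ for $s<1$. We call $i,j\in V_C$ \emph{close} if $\|x_i-x_j\|^d\le w_iw_j/(\mu k)$, and we call a triple close if its three pairs are close. A close pair has $p_{ij}=q$. Thus, given the positions, \emph{close triples with no pair in common form triangles independently, each with probability $q^3$.}

\paragraph{The largest weights.}
Assumption~\ref{ass:all} puts no upper bound on the largest $\Theta(\log^{\tau-1}n)$ weights. The proofs in~\cite{BMS} apply the power law to these weights too. For instance, Lemma~5.1 there integrates it up to infinity to obtain $\sum_iw_i\sim\mu n$. Without some such convention both theorems fail, as Appendix~\ref{app} shows. The following is enough.

\begin{assumption}\label{ass:max}
For large $n$, we have $\max_{i\in V}w_i\le n/\log^3n$ and $\max_{i\in V_C}w_i\le k/\log^3k$.
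\end{assumption}

This asks for less than the convention of~\cite{BMS}. Indeed, if the power laws hold for all $x$, even just as upper bounds, then the two maxima are $O(n^{1/(\tau-1)})$ and $O(k^{1/(\tau-1)})$.

\section{Main results}\label{sec:results}

A test $\psi$ maps a graph to $\{0,1\}$, with the value $1$ standing for rejection of $H_0$. Its risk is $R(\psi)=P_0(\psi=1)+P_1(\psi=0)$, and it is \emph{asymptotically powerful} if $R(\psi)\to0$.

\subsection{Detection}

Write $\{a,b,c\}=\triangle$ when $a,b,c$ span a triangle. The weighted triangle test with threshold $f(n)$ is
\[
\psi_W=\ind{W(G)\ge f(n)},\qquad W(G)=\sum_{a,b,c\in V}\frac{\ind{\{a,b,c\}=\triangle}}{w_aw_bw_c}.
\]
Our bounds hold whether such sums run over ordered or unordered tuples.

\begin{thm}[{\cite[Theorem~3.1]{BMS}}]\label{thm:detect}
Let Assumptions~\ref{ass:all} and~\ref{ass:comm} hold, together with Assumption~\ref{ass:max} or just its consequence $\sum_{i\in V}w_i=O(n)$. If $f(n)\to\infty$ and $f(n)=o(k)$, then $\psi_W$ is asymptotically powerful.
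\end{thm}

The proof gives $R(\psi_W)\le O(1/f(n))+e^{-ck}$ for a constant $c>0$, also when the positions are arbitrary rather than uniform.

\subsection{Identification}

The localized statistic and the estimated community are
\[
W(a)=\frac n{w_a^2}\sum_{b,c\in V}\frac{\ind{\{a,b,c\}=\triangle}}{w_bw_c},\qquad
\hat V_C=\Big\{a\in V:W(a)>\frac n{w_a\sqrt{\log n}}\Big\}.
\]
For $U\subseteq V$, let $U^t=\{a\in U:w_a\ge t\}$.

\begin{thm}[{extending \cite[Theorem~3.2]{BMS}}]\label{thm:identify}
Let Assumptions~\ref{ass:all}--\ref{ass:max} hold, and let $k\ge n^\varepsilon$ for some fixed $\varepsilon>0$. If $t_n\to\infty$ and $V_C^{t_n}\ne\emptyset$, then
\begin{equation}\label{eq:idrisk}
E_1\bigg[\frac{|\hat V_C^{t_n}\setminus V_C^{t_n}|+|V_C^{t_n}\setminus\hat V_C^{t_n}|}{2|V_C^{t_n}|}\bigg]\to0.
\end{equation}
\end{thm}

In~\cite{BMS} this is stated, also given $V_C^{t_n}\neq\emptyset$, for
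\begin{equation}\label{eq:range}
(n\log n/k)^{1/\tau}\ll t_n\ll k^{1/(\tau-1)}.
\end{equation}
That range is a special case, because it forces $t_n\to\infty$ and $k\gg n^{(\tau-1)/(2\tau-1)}\ge n^{1/3}$.

\section{Discussion}\label{sec:discussion}

\paragraph{What the detection proof uses.}
Only two facts about the weights enter: their average is bounded, and one layer of community weights is well populated, as in~\eqref{eq:layer}. For independent Pareto weights both facts hold with high probability by the law of large numbers, so that case is covered as well. Under $H_1$ we look only at close pairs. The value of $\gamma$, the law of the positions and the edges with an endpoint outside $V_C$ play no role.

\paragraph{What the second moment adds.}
The variance bounds in~\cite{BMS} control the fluctuations of $W(G)$, and give the faster rate $O(f(n)^{-2})$ for the error under $H_0$. Neither is part of Theorem~\ref{thm:detect}, and we do not recover them. Our pigeonhole step also makes essential use of the standing hypothesis $\tau<3$. We do not treat the estimator of $k$ proposed in~\cite{BMS}.

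\paragraph{False positives.}
In~\cite{BMS}, Chebyshev's inequality bounds the probability of wrongly selecting a vertex $a$ by $O(\log n/w_a)$. Summed over a power-law tail this has order $nt_n^{-\tau}\log n$, which is negligible against $kt_n^{1-\tau}$ only when $t_n\gg n\log n/k$. The last step of that proof uses the smaller value $nt_n^{1-2\tau}\log n$, which we could not derive from this bound. The first moment estimate in Proposition~\ref{prop:outside} avoids the issue and covers all of~\eqref{eq:range}.

\section{Detection: proofs}\label{sec:detect}

We begin with a routine bound on sums of weights.

\begin{lemma}\label{lem:sums}
Under Assumptions~\ref{ass:all}--\ref{ass:max}, uniformly in $t\ge w_0$,
\begin{equation}\label{eq:tail}
\sum_{i\in V:\,w_i>t}w_i=O\big(nt^{2-\tau}+n/\log n\big).
\end{equation}
Moreover, $\sum_{i\in V}w_i=O(n)$ and $\sum_{i\in V_C}w_i=O(k)$.
\end{lemma}

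\begin{proof}
Let $L=n^{1/(\tau-1)}/\log n$. Only $O(nL^{1-\tau})=O(\log^2n)$ weights exceed $L$, and they add up to $O(n/\log n)$. For $w_0\le x\le L$, the weights in $(x,2x]$ add up to $O(nx^{2-\tau})$. Summing over those $x=t,2t,4t,\dots$ that are at most $L$ gives~\eqref{eq:tail}. The choice $t=w_0$ yields $\sum_{i\in V}w_i=O(n)$, and the same argument applies to $V_C$ with $k$ in place of $n$.
\end{proof}

\subsection{Weighted triangles under the null hypothesis}

Since $p_{ij}\le w_iw_j/(\mu n)$,
\begin{equation}\label{eq:null}
E_0[W(G)]\le\sum_{a,b,c\in V}\frac{w_aw_bw_c}{(\mu n)^3}=\Big(\frac1{\mu n}\sum_{i\in V}w_i\Big)^3=O(1).
\end{equation}

\subsection{Weighted triangles under the alternative hypothesis}

For a constant $A\ge\mu$, put
\[
S=\{i\in V_C:A<w_i\le2A\},\qquad\delta=2^d\mu A^{-2}.
\]
By Assumption~\ref{ass:comm}, $|S|/k\to C(1-2^{1-\tau})A^{1-\tau}$. As $\tau<3$, this limit exceeds $10\delta$ when $A$ is large enough. Fix such an $A$. Then, for large $n$,
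\begin{equation}\label{eq:layer}
|S|\ge10\delta k.
\end{equation}
The next lemma is deterministic. For detection we need it only for the whole torus, where $v=1$.

\begin{lemma}[Pigeonhole]\label{lem:pigeon}
Let $Q$ be an axis-parallel cube in the torus, of volume $v\ge1/(\delta k)$. If $Q$ contains at least $5\delta kv$ vertices of $S$, then among them there are at least $\delta kv$ disjoint close triples.
\end{lemma}

\begin{proof}
Cut $Q$ into $m=\lfloor(\delta kv)^{1/d}\rfloor^d$ equal cubic cells, so that $2^{-d}\delta kv\le m\le\delta kv$. Two vertices $i,j\in S$ in the same cell are close, because
\[
\|x_i-x_j\|^d\le\frac vm\le\frac{2^d}{\delta k}=\frac{A^2}{\mu k}\le\frac{w_iw_j}{\mu k}.
\]
In each cell, group the vertices of $S$ into disjoint triples, leaving at most two over. This gives at least $(5\delta kv-2m)/3\ge\delta kv$ triples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
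By~\eqref{eq:null} and Markov's inequality, $P_0(W(G)\ge f(n))=O(1/f(n))\to0$.

Under $H_1$, fix any positions and let $n$ be large. By~\eqref{eq:layer} and Lemma~\ref{lem:pigeon} with $v=1$, the set $S$ contains at least $\delta k$ disjoint close triples. These form triangles independently with probability $q^3$, and each such triangle adds at least $(2A)^{-3}$ to $W(G)$. By~\eqref{eq:chernoff},
\begin{equation}\label{eq:power}
P_1\Big(W(G)\le\frac{q^3\delta k}{16A^3}\;\Big|\;(x_i)_{i\in V_C}\Big)\le e^{-q^3\delta k/8}.
\end{equation}
Since $f(n)=o(k)$, for large $n$ we get $P_1(W(G)<f(n))\le e^{-q^3\delta k/8}\to0$.
\end{proof}

\section{Localized triangles: proof of Theorem~\ref{thm:identify}}\label{sec:identify}

In this section Assumptions~\ref{ass:all}--\ref{ass:max} hold and $n$ is large. As before, we use Markov's inequality where there is no geometry and Lemma~\ref{lem:pigeon} where there is.

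\subsection{Vertices outside the community}

\begin{prop}\label{prop:outside}
Uniformly in $a\notin V_C$, we have $P_1(a\in\hat V_C)=O(w_a\sqrt{\log n}/n)$.
\end{prop}

\begin{proof}
Write $b\sim c$ for adjacency. For distinct $b,c\in V_C$, the variable $(2\|x_b-x_c\|)^d$ is uniform on $[0,1]$. With $r=2^dw_bw_c/(\mu k)$, and since $qC_1<1$,
\begin{equation}\label{eq:marginal}
P_1(b\sim c)\le q\int_0^\infty\min(r/u,1)^\gamma\,du=qr\Big(1+\frac1{\gamma-1}\Big)\le\frac{w_bw_c}{\mu k}.
\end{equation}
All other pairs have $P_1(b\sim c)\le w_bw_c/(\mu n)$. The edges at $a$ are independent of each other and of the rest of the graph. Hence, by Lemma~\ref{lem:sums},
\[
E_1[W(a)]\le\frac1{\mu^2n}\sum_{b\ne c}P_1(b\sim c)
\le\frac1{\mu^3n}\bigg(\frac1n\Big(\sum_{i\in V}w_i\Big)^2+\frac1k\Big(\sum_{i\in V_C}w_i\Big)^2\bigg)=O(1).
\]
Markov's inequality finishes the proof.
\end{proof}

\subsection{Vertices in the community}

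\begin{prop}\label{prop:inside}
If $a\in V_C$ and $w_a>\max(2A,1/\delta)$, then $P_1(a\notin\hat V_C)\le2e^{-q^3\delta w_a/8}$.
\end{prop}

\begin{proof}
Note that $a\notin S$, and that $w_a\le k$ by Assumption~\ref{ass:max}. Condition on $x_a$, and let $Q$ be the cube of volume $v=w_a/k$ centered there. Every $b\in S$ located in $Q$ is close to $a$, because $\|x_a-x_b\|^d\le w_a/k$ and $w_b\ge\mu$. The number of such $b$ is binomial, with mean at least $10\delta w_a$ by~\eqref{eq:layer}. By~\eqref{eq:chernoff} it is at least $5\delta w_a$, except with probability at most $e^{-10\delta w_a/8}$.

Fix positions for which this holds. Lemma~\ref{lem:pigeon} gives at least $\delta w_a$ disjoint close triples of $S$ in $Q$. Replace one vertex of each triple by $a$. The new triples are close and have no pair in common. By~\eqref{eq:chernoff}, at least $q^3\delta w_a/2$ of them are triangles, except with probability at most $e^{-q^3\delta w_a/8}$. In that case
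\[
W(a)\ge\frac n{w_a^2}\cdot\frac{q^3\delta w_a}{2(2A)^2}=\frac{q^3\delta}{8A^2}\cdot\frac n{w_a}>\frac n{w_a\sqrt{\log n}}.\qedhere
\]
\end{proof}

\subsection{Counting misclassified vertices}

\begin{proof}[Proof of Theorem~\ref{thm:identify}]
By Proposition~\ref{prop:inside}, the expected fraction of $V_C^{t_n}$ that is missed is at most $2e^{-q^3\delta t_n/8}\to0$. By Proposition~\ref{prop:outside},
\[
M_n:=E_1\big[|\hat V_C^{t_n}\setminus V_C^{t_n}|\big]=O\Big(\frac{\sqrt{\log n}}n\sum_{a:\,w_a\ge t_n}w_a\Big).
\]
It remains to show that $M_n=o(|V_C^{t_n}|)$. We use Lemma~\ref{lem:sums} and $k\ge n^\varepsilon$.
\begin{itemize}
\item If $t_n\le\sqrt k$, then $M_n=O(\sqrt{\log n})$. Assumption~\ref{ass:comm} applies at $x=\sqrt k$ because $\tau<3$, and gives $|V_C^{t_n}|=\Omega(k^{(3-\tau)/2})\gg\sqrt{\log n}$.
\item If $t_n>\sqrt k$, then \eqref{eq:tail} gives $M_n=O\big(k^{(2-\tau)/2}\sqrt{\log n}+1/\sqrt{\log n}\big)=o(1)$, while $|V_C^{t_n}|\ge1$.\qedhere
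\end{itemize}
\end{proof}

\appendix

\section{The largest weights}\label{app}

Here we keep only Assumptions~\ref{ass:all} and~\ref{ass:comm}, and determine exactly when the conclusion of Theorem~\ref{thm:detect} holds. Put
\[
h_i=\min(w_i/n,\;n/w_i),\qquad D_n=\sum_{i\in V}h_i.
\]

\begin{prop}\label{prop:sharp}
Under Assumptions~\ref{ass:all} and~\ref{ass:comm}, the test $\psi_W$ is asymptotically powerful for every $f$ with $1\ll f(n)\ll k$ if and only if $D_n=O(1)$.
\end{prop}

\begin{proof}
\textbf{Part A: sufficiency.}
The bound~\eqref{eq:power} used only Assumption~\ref{ass:comm}, so we only need to replace~\eqref{eq:null}. The product $h_ah_b$ equals one of $w_aw_b/n^2$, $w_a/w_b$, $w_b/w_a$ and $n^2/(w_aw_b)$. For $n\ge w_0$, the last three are at least $w_0^2/(w_aw_b)$. As $\mu\ge w_0$, under $H_0$ we have
\[
\frac{p_{ab}^2}{w_aw_b}=\min\Big(\frac{w_aw_b}{\mu^2n^2},\frac1{w_aw_b}\Big)\le\frac{h_ah_b}{w_0^2}.
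\]
Multiplying over the three pairs of a triple and taking square roots gives $p_{ab}p_{bc}p_{ca}/(w_aw_bw_c)\le h_ah_bh_c/w_0^3$. Thus $E_0[W(G)]\le(D_n/w_0)^3=O(1)$.

\medskip\noindent\textbf{Part B: necessity.}
Work under $H_0$, along a subsequence on which $D_n\to\infty$. Let $B=\{a:h_a\ge1/\log^2n\}$. As in the proof of Lemma~\ref{lem:sums}, the weights that are at most $L$ add up to $O(n)$, and there are $O(\log^2n)$ other weights. Hence $\sum_{a\in B}h_a=D_n-O(1)$.

The set $U=\{i:w_0<w_i\le2w_0\}$ has size $\Omega(n)$, and is disjoint from $B$ for large $n$. For a small constant $\eta>0$, it spans a matching with at least $\eta n$ edges with high probability. Indeed, otherwise some $s=\lfloor2\eta n\rfloor$ vertices cover all edges inside $U$. This has probability at most
\[
\binom ns\exp\bigg(-\frac{w_0^2}{\mu n}\binom{|U|-s}2\bigg),
\]
which tends to zero if $\eta$ is small enough.

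Condition on the edges inside $U$ and fix such a matching. A vertex $a\in B$ forms triangles with the matching edges independently. The expected number of these triangles is at least
\[
\eta n\min\Big(\frac{w_0w_a}{\mu n},1\Big)^2\ge\kappa w_ah_a\ge\frac{\kappa n}{\log^4n},\qquad\text{where }\kappa=\eta w_0^2/\mu^2.
\]
By~\eqref{eq:chernoff} and a union bound, with high probability every $a\in B$ lies in at least $\kappa w_ah_a/2$ of them. Then
\[
W(G)\ge\frac\kappa{8w_0^2}\sum_{a\in B}h_a=\Omega(D_n).
\]
Take $f(n)=\sqrt{\min(D_n,k)}$ on the subsequence and $f(n)=\sqrt k$ elsewhere. Then $1\ll f(n)\ll k$, but $P_0(\psi_W=1)\to1$ along the subsequence.
\end{proof}

\paragraph{Examples.}
Let $k=\lfloor n/\log n\rfloor$. Give $V_C$ the weights $w_0(k/i)^{1/(\tau-1)}$ for $1\le i\le k$, and give the other vertices the weights $w_0((n-k)/i)^{1/(\tau-1)}$ for $1\le i\le n-k$. Assumptions~\ref{ass:all} and~\ref{ass:comm} hold with $C=w_0^{\tau-1}$. All counts in those assumptions are $\Omega(\log^{\tau-1}n)$, so they still hold after $o(\log^{\tau-1}n)$ weights are changed.

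For detection, change $\lfloor\log n\rfloor$ weights outside $V_C$ to $n$. Then $D_n\to\infty$, and the conclusion of Theorem~\ref{thm:detect} fails by Proposition~\ref{prop:sharp}.

For identification, take $t_n=k^{1/(\tau-1)}/\sqrt{\log k}$, which satisfies~\eqref{eq:range}. Change instead the $\Theta(\log^{(\tau-1)/2}n)$ weights in $V_C^{t_n}$ to $n^3$. Each of these vertices has $W(a)\le n^3/(w_0^2w_a^2)=1/(w_0^2w_a)$, so for large $n$ none of them lies in $\hat V_C$. The expectation in~\eqref{eq:idrisk} is then at least $1/2$.

\end{document}
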